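# Pole location in balanced truncation with conformal maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced truncation with conformal maps, due to Borghi, Breiten and Gugercin, reduces linear systems whose poles lie in a prescribed domain. For disks and half planes the reduced poles are known to stay in that domain. We determine where they can go when the domain is the interior of a rectifiable Jordan curve. Taken over all complex minimal systems, with any number of inputs and outputs, the reduced poles form a dense subset of the numerical range of a backward shift. This gives a necessary and sufficient condition for stability preservation: the domain must be convex and a constant $\delta$, which depends only on its shape, must be nonnegative. On convex domains with $\delta>0$, the $\mathcal H_\infty$ error is at most $2/\delta$ times the sum of the neglected singular values. No polygon satisfies the condition. An ellipse satisfies it if and only if its axis ratio does not exceed a critical value of about $11.7$.

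## 1 Introduction

Let
$$
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
$$
be a minimal linear time invariant system with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{p\times n}$, and transfer function $G(z)=C(zI-A)^{-1}B$. Projection methods approximate it by a reduced order model
$$
G_r(z)=C_r(zI-A_r)^{-1}B_r,\qquad A_r=W_r^*AV_r,\quad B_r=W_r^*B,\quad C_r=CV_r, \tag{1}
$$
of order $r<n$. Balanced truncation (BT) [13] computes $V_r$ and $W_r$ from two Gramians. It preserves stability [14] and has an a priori $\mathcal H_\infty$ error bound [7, 8]; see [2] for an overview.

Building on [4], Borghi, Breiten and Gugercin [5] extended BT to systems with poles in a general domain $\mathbb A$. They proved that their algorithm, `conformalBT`, keeps the poles in $\mathbb A$ for disks and half planes, and they gave an a posteriori $\mathcal H_2$-type bound for general domains. For a wave equation they observed, without proof, that the reduced poles also stayed inside a very thin ellipse.

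We ask for the set of *all* points at which `conformalBT` can place a pole when $\mathbb A$ is fixed and the system varies. Enclosing the poles of a projected model in a numerical range is a standard argument; see Embree [6], who also discusses adversarial examples for Krylov methods. The difficulty lies in the converse, since BT does not let us choose the subspace. The closest related method is frequency-weighted BT [7]. With two-sided weights it can produce unstable models [17], the error bound of [12] involves more than the singular values, and a conjectured bound in terms of the singular values is false [18]. We are not aware of an earlier description of the attainable poles for either method.

For bounded domains with rectifiable Jordan boundary, our contributions are as follows.

1. We identify the closure of the set of reduced poles with the closed numerical range of one operator. Single-input single-output (SISO) systems already give the same closed convex hull.
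2. We characterize the domains on which `conformalBT` preserves stability for all complex minimal systems. When the criterion holds strictly, we prove an a priori $\mathcal H_\infty$ error bound.
3. We show that the criterion fails at every corner, and we find the exact threshold for ellipses. The ellipse used in [5] lies far beyond this threshold, so the behaviour observed there does not extend to all systems.
4. We characterize the scalar rational minimum phase weights that, applied on both sides, make discrete-time frequency-weighted BT stable for all complex minimal systems.

Section 2 recalls the algorithm and introduces the backward shift. Section 3 contains the main result. Stability and the error bound are treated in Section 4, and Section 5 evaluates the criterion on three families of examples.

### 1.1 Notation

We write $M^{\mathsf T}$, $\bar M$ and $M^*$ for the transpose, conjugate and conjugate transpose, and $\|M\|_2$ for the spectral norm. For sets, a bar denotes closure and $\operatorname{conv}$ the convex hull. The open left half plane is $\mathbb C_-$.

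The *compression* of $A$ to a subspace $\mathcal V$ is $P_{\mathcal V}A|_{\mathcal V}$, where $P_{\mathcal V}$ is the orthogonal projector. A *dominant subspace* of a Hermitian $n\times n$ matrix is the invariant subspace of its $r$ largest eigenvalues, where $1\le r<n$ and the $r$th eigenvalue strictly exceeds the next.

## 2 Preliminaries

### 2.1 Balanced truncation on a curve

Throughout, $\mathbb A$ is the interior of a rectifiable Jordan curve $\Gamma\subset\mathbb C$, and the eigenvalues of $A$ lie in $\mathbb A$. In [5], $\Gamma$ is the image of the imaginary axis under a conformal map $\psi$. The substitution $z=\psi(\mathrm i\omega)$ turns the Gramians defined there into
$$
\begin{aligned}
X_c&=\frac1{2\pi}\int_\Gamma (zI-A)^{-1}BB^*(zI-A)^{-*}\,|dz|,\\
X_o&=\frac1{2\pi}\int_\Gamma (zI-A)^{-*}C^*C(zI-A)^{-1}\,|dz|.
\end{aligned}\tag{2}
$$
Both are positive definite exactly when the system is minimal. For ellipses, [5] removes a slit from the interior to make $\psi$ bijective. This does not affect (2), and we always work with the whole interior.

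Factor $X_c=UU^*$ and $X_o=LL^*$. Let $U^*L=Z\Sigma Y^*$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_n$. Choose $r$ with $\sigma_r>\sigma_{r+1}$ and split $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ accordingly. This gap is assumed throughout. With $Y_r,Z_r$ the first $r$ columns of $Y,Z$, `conformalBT` returns (1) for
$$
W_r=LY_r\Sigma_1^{-1/2},\qquad V_r=UZ_r\Sigma_1^{-1/2}. \tag{3}
$$
In particular, $X_oV_r=W_r\Sigma_1$ and $W_r^*V_r=I$. If $X_o=I$, we may take $L=I$, and $A_r$ is then similar to $Y_r^*AY_r$. This is the compression of $A$ to a dominant subspace of $X_c$.

We will use the classical result for the half plane.

**Theorem 1** ([14, 7, 8]). *Let $F$ have its spectrum in $\mathbb C_-$, and let $X_c,X_o\succ0$ satisfy*
$$
FX_c+X_cF^*=-\tilde B\tilde B^*,\qquad F^*X_o+X_oF=-\tilde C^*\tilde C .
$$
*Define $V_r,W_r$ by (3). Then $W_r^*FV_r$ has its spectrum in $\mathbb C_-$. On the closed right half plane, the transfer functions of $(F,\tilde B,\tilde C)$ and of its projection differ by at most $2\operatorname{trace}\Sigma_2$ in spectral norm.*

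We call the eigenvalues of $A_r$ the *reduced poles*.

**Definition 1.** Let $\mathbb P$ be the set of reduced poles produced by `conformalBT` from all complex minimal systems with poles in $\mathbb A$, for all $n,m,p$ and all admissible $r$. For $\mathbb E\subseteq\mathbb A$, let $\mathbb P_1(\mathbb E)$ be the subset obtained from SISO systems with simple poles in $\mathbb E$. The algorithm *preserves stability on $\mathbb A$* if $\mathbb P\subseteq\mathbb A$.

### 2.2 The backward shift

Let $\mathcal R$ be the space of scalar strictly proper rational functions with poles in $\mathbb A$. We regard it as a subspace of $L^2(\Gamma)$, with
$$
\langle f,g\rangle=\frac1{2\pi}\int_\Gamma f\bar g\,|dz| .
$$
This is the $\mathcal H_2(\bar{\mathbb A}^{\mathsf c})$ inner product of [4, 5]. Define
$$
\ell(f)=\lim_{z\to\infty}zf(z)=\frac1{2\pi\mathrm i}\oint_\Gamma f\,dz,\qquad (Sf)(z)=zf(z)-\ell(f).
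$$
Both $\ell$ and the *backward shift* $S\colon\mathcal R\to\mathcal R$ are bounded. For $\lambda\in\mathbb A$, the function $k_\lambda(z)=1/(z-\lambda)$ satisfies $Sk_\lambda=\lambda k_\lambda$. If $f(z)=C(zI-A)^{-1}x$ and $S,\ell$ act componentwise, then $Sf=C(zI-A)^{-1}Ax$. Hence
$$
\ell(f)=Cx,\qquad \|f\|^2=x^*X_ox,\qquad \langle Sf,f\rangle=x^*X_oAx. \tag{4}
$$

The numerical range $\mathcal W(S)=\{\langle Sf,f\rangle: f\in\mathcal R,\ \|f\|=1\}$ is convex. The numerical range $\mathcal W(A)$ of a matrix is compact and convex, and it depends continuously on $A$ [9, Chapter 1]. A point of a compact convex set is *exposed* if some supporting line meets the set in that point only. By Straszewicz's theorem, such a set is the closed convex hull of its exposed points [16, §18].

## 3 The poles of the reduced model

We first solve an inverse problem for a single matrix, and then let the matrix vary.

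### 3.1 Placing a pole at an exposed point

Let $A\in\mathbb C^{n\times n}$, $n\ge2$, have simple eigenvalues $\lambda_j$ with eigenvectors $v_j$. Set
$$
\mathcal S(A)=\Big\{\sum_{j=1}^n\gamma_jv_jv_j^{\mathsf T}:\ \gamma_j\in\mathbb C\Big\}.
$$
Each $H\in\mathcal S(A)$ satisfies $H=H^{\mathsf T}$ and $AH=HA^{\mathsf T}\in\mathcal S(A)$. It is invertible if and only if all $\gamma_j\ne0$.

In the next lemma we build $H$ from one prescribed singular vector, much as a Hankel symbol is recovered from a Schmidt pair in [1]. We cannot control where the corresponding singular value falls in the ordered list. At an exposed point, however, this singular value turns out to be multiple, and splitting it produces the desired pole regardless of its position.

**Lemma 1.** *Let $\lambda$ be an exposed point of $\mathcal W(A)$ and let $\varepsilon>0$. There are an invertible $H\in\mathcal S(A)$ and a dominant subspace $\mathcal V$ of $HH^*$ such that the compression of $A$ to $\mathcal V$ has an eigenvalue at distance less than $\varepsilon$ from $\lambda$.*

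*Proof.* Dominant subspaces persist and vary continuously under small perturbations. Since invertible matrices are dense in $\mathcal S(A)$, we need not check invertibility.

Rotating and shifting $A$ does not change $\mathcal S(A)$. We may therefore assume
$$
\lambda=0,\qquad A+A^*\preceq0,\qquad \mathcal W(A)\cap\mathrm i\mathbb R=\{0\}.
$$
Then $\mathcal N=\ker(A+A^*)$ is nontrivial, and $y^*Ay=0$ for all $y\in\mathcal N$. By polarization, $A\mathcal N\perp\mathcal N$. Fix a unit vector $x\in\mathcal N$. If $Ax=0$, then $H=xx^{\mathsf T}$ and $\mathcal V=\mathbb Cx$ suffice. Assume from now on that $Ax\neq0$.

*Case 1: $x^*v_j\ne0$ for all $j$.* Write $x=\sum_j\alpha_jv_j$ and put
$$
H=\sum_{j=1}^n\frac{\alpha_j}{x^*v_j}\,v_jv_j^{\mathsf T}.
$$
Then $H\bar x=x$. Since $Ax=-A^*x$, we also have
$$
H\,\overline{Ax}=-HA^{\mathsf T}\bar x=-AH\bar x=-Ax .
$$
As $HH^*=H\bar H$, both $x$ and $Ax$ belong to $\mathcal E=\ker(HH^*-I)$.

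For real $t$, let $H_t=(I+tA)H\in\mathcal S(A)$. Then
$$
H_tH_t^*=HH^*+t(AHH^*+HH^*A^*)+O(t^2).
$$
The compression of the first-order coefficient to $\mathcal E$ equals that of $A+A^*$. It is negative semidefinite, with kernel $\mathcal E\cap\mathcal N$.

By Rellich's theorem [11, §II.6], $H_tH_t^*$ has analytic eigenvalues $\mu_i(t)$ and analytic orthonormal eigenvectors. At $t=0$, the eigenvectors with $\mu_i(0)=1$ diagonalize the above compression, with eigenvalues $\mu_i'(0)\le0$. Select the branches with $\mu_i(0)>1$, together with those for which $\mu_i(0)=1$ and $\mu_i'(0)=0$. For small $t>0$ they strictly exceed all other branches. As $t\downarrow0$, their invariant subspace $\mathcal V_t$ tends to
$$
\mathcal V_0=\mathcal E_+\oplus(\mathcal E\cap\mathcal N),
$$
where $\mathcal E_+$ belongs to the eigenvalues of $HH^*$ larger than $1$.

We have $x\in\mathcal V_0$. The nonzero vector $Ax$ lies in $\mathcal E$ and is orthogonal to $\mathcal N$, so $Ax\perp\mathcal V_0$. Thus $1\le\dim\mathcal V_0<n$, and the compression of $A$ to $\mathcal V_0$ has the eigenvalue $0$. The pair $H_t,\mathcal V_t$ has the required property for small $t>0$.

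*Case 2: $J=\{j:x^*v_j=0\}$ has $k\ge1$ elements.* After a unitary change of coordinates, $\operatorname{span}\{v_j:j\in J\}=\mathbb C^k\oplus\{0\}$, so that
$$
A=\begin{bmatrix}A_{11}&A_{12}\\0&A'\end{bmatrix},\qquad x=\begin{bmatrix}0\\x'\end{bmatrix}.
$$
The identity $Ax=-A^*x$ shows that $A_{12}x'=0$ and $(A'+A'^*)x'=0$. In particular $A'x'\ne0$, and $0$ is an exposed point of $\mathcal W(A')\subseteq\mathcal W(A)$. The eigenvectors of $A'$ are the lower blocks $v_j'$, $j\notin J$, and none is orthogonal to $x'$. Case 1 therefore supplies an invertible $H'=\sum_{j\notin J}\gamma_jv_j'v_j'^{\mathsf T}$ and a dominant subspace $\mathcal V'$ that satisfy the claim for $A'$.

Set
$$
H_t=t\sum_{j\in J}v_jv_j^{\mathsf T}+\sum_{j\notin J}\gamma_jv_jv_j^{\mathsf T}.
$$
The first sum has an invertible leading $k\times k$ block and vanishes elsewhere. Block inversion gives $H_t^{-1}\to\operatorname{diag}(0,H'^{-1})$ as $t\to\infty$. By considering the smallest eigenvalues of $(H_tH_t^*)^{-1}$, we see that $H_tH_t^*$ has a dominant subspace tending to $\mathbb C^k\oplus\mathcal V'$. The compression of $A$ to this limit is block triangular, and its second diagonal block is the compression of $A'$ to $\mathcal V'$. Any sufficiently large $t$ proves the claim. ∎

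**Lemma 2.** *Suppose in addition that all $\lambda_j\in\mathbb A$, and that $C$ is such that $X_o=I$. Then every exposed point of $\mathcal W(A)$ is a limit of reduced poles of minimal systems $(A,HC^{\mathsf T},C)$ with $H\in\mathcal S(A)$.*

*Proof.* Take $H$ from Lemma 1 and let $B=HC^{\mathsf T}$. Then $(zI-A)^{-1}B=H(zI-A^{\mathsf T})^{-1}C^{\mathsf T}$, so (2) gives $X_c=H\bar X_oH^*=HH^*\succ0$. The system is minimal. By the observation after (3), its reduced poles are the eigenvalues of the compressions of $A$ to dominant subspaces of $HH^*$. ∎

### 3.2 The set of reduced poles

**Theorem 2.** *Let $\mathbb E\subseteq\mathbb A$ have an accumulation point in $\mathbb A$. Then $\mathbb P\subseteq\mathcal W(S)$ and*
$$
\overline{\mathbb P}=\overline{\operatorname{conv}\mathbb P_1(\mathbb E)}=\overline{\mathcal W(S)}.
$$

*Proof. Step 1: the inclusion.* Let $A_ry=\lambda y$ with $y\neq0$, and put $x=V_ry$. From $X_oV_r=W_r\Sigma_1$ we obtain
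$$
x^*X_oAx=y^*\Sigma_1A_ry=\lambda\,x^*X_ox. \tag{5}
$$
By (4), $\lambda$ is a convex combination of points of $\mathcal W(S)$, one for each nonzero component of $C(zI-A)^{-1}x$. Hence $\lambda\in\mathcal W(S)$.

*Step 2: SISO systems.* For distinct $\lambda_1,\dots,\lambda_n\in\mathbb A$, $n\ge2$, let $\Lambda=\operatorname{diag}(\lambda_j)$ and $K_{ij}=\langle k_{\lambda_j},k_{\lambda_i}\rangle$. For every $A$ with eigenpairs $(\lambda_j,v_j)$, (2) gives
$$
v_i^*X_ov_j=K_{ij}\,(Cv_i)^*(Cv_j). \tag{6}
$$
Take $A_0=K^{1/2}\Lambda K^{-1/2}$, whose eigenvectors $v_j$ are the columns of $K^{1/2}$. The map $v_j\mapsto k_{\lambda_j}$ is an isometry, so $A_0$ represents the restriction of $S$ to $\operatorname{span}\{k_{\lambda_j}\}$. The row vector $C$ defined by $Cv_j=1$ gives $X_o=I$. If all $\lambda_j\in\mathbb E$, Lemma 2 places the exposed points of $\mathcal W(A_0)$ in $\overline{\mathbb P_1(\mathbb E)}$. Thus $\mathcal W(A_0)\subseteq\overline{\operatorname{conv}\mathbb P_1(\mathbb E)}$.

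The functions $k_\lambda$, $\lambda\in\mathbb E$, span a dense subspace of $\mathcal R$. Indeed, if $g\in L^2(\Gamma)$ is orthogonal to them, then the analytic function $\lambda\mapsto\langle k_\lambda,g\rangle$ and all its derivatives vanish on $\mathbb A$. Since $S$ is bounded, the union of the sets $\mathcal W(A_0)$ is dense in $\mathcal W(S)$. This proves the second equality.

*Step 3: an open set of matrices.* Let $\mathcal U$ consist of the $n\times n$ matrices with simple eigenvalues in $\mathbb A$ for which all $K_{ij}\ne0$ and
$$
\big[\,v_i^*v_j/K_{ij}\,\big]_{i,j}\succ0 .
$$
This set is open. For $A\in\mathcal U$, factor the displayed matrix as $[c_i^*c_j]$ and define $C$ by $Cv_j=c_j$. Then $X_o=I$ by (6), and Lemma 2 applies. We claim that
$$
\partial\mathcal W(A)\subseteq\overline{\mathbb P}\qquad\text{for all }A\in\overline{\mathcal U}. \tag{7}
$$

We use a standard genericity argument (cf. [10]). Hermitian matrices with a multiple eigenvalue form a real algebraic set of codimension three. Hence the matrices $e^{\mathrm i\theta}(M_1+\mathrm iM_2)$, with $M_1,M_2$ Hermitian and $M_1$ in that set, form a semialgebraic set of dimension at most $2n^2-2$. For every other matrix $A$, the Hermitian part of $e^{-\mathrm i\theta}A$ has simple spectrum for all $\theta$, so every boundary point of $\mathcal W(A)$ is exposed.

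Thus (7) holds on a dense subset of $\mathcal U$. When compact convex sets converge, each boundary point of the limit is a limit of boundary points. This proves (7).

*Step 4: sweeping out the interior.* The function $\langle k_\lambda,k_\mu\rangle$ is real analytic on $\mathbb A^2$ and not identically zero. Pole configurations with all $K_{ij}\neq0$ are therefore dense. By Step 2, it suffices to show $\mathcal W(A_0)\subseteq\overline{\mathbb P}$ for these configurations. Put
$$
K_t=(1-t)K+t\operatorname{diag}(K_{11},\dots,K_{nn}),\qquad A_t=K_t^{1/2}\Lambda K_t^{-1/2}.
$$
The entrywise quotient of $K_t$ by $K$ is $(1-t)\mathbf 1\mathbf 1^{\mathsf T}+tI$. Hence $A_t\in\mathcal U$ for $0<t\le1$, and $A_1=\Lambda$. In particular, every diagonal matrix with entries in $\mathbb A$ lies in $\overline{\mathcal U}$. We can thus continue the path within $\overline{\mathcal U}$, through diagonal matrices, to $A_2=\lambda_1I$.

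Given $\lambda\in\mathcal W(A_0)$, let $t$ be the largest parameter in $[0,2]$ with $\lambda\in\mathcal W(A_t)$. Interior points of a numerical range persist under small perturbations, and $\mathcal W(A_2)$ is a single point. Therefore $\lambda\in\partial\mathcal W(A_t)$, and (7) completes the proof. ∎

## 4 Stability preservation and $\mathcal H_\infty$ error bound

For a direction $\nu\in\mathbb C$ with $|\nu|=1$, let
$$
h_\nu=\max_{z\in\Gamma}\operatorname{Re}(\bar\nu z),\qquad d_\nu(z)=h_\nu-\operatorname{Re}(\bar\nu z).
$$
Thus $d_\nu$ is the signed distance to the supporting line with outer normal $\nu$. The position of $\mathcal W(S)$ relative to this line is described by the Hermitian form
$$
Q_\nu(f)=2\operatorname{Re}\langle(h_\nu-\bar\nu S)f,f\rangle
=2\langle d_\nu f,f\rangle+2\operatorname{Re}\big(\bar\nu\,\ell(f)\langle1,f\rangle\big). \tag{8}
$$

**Definition 2.** The *margin* of $\mathbb A$ is $\delta=\inf_{|\nu|=1}\delta_\nu\in[-\infty,\infty)$, where
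$$
\delta_\nu=\inf\Big\{\frac1\pi\int_\Gamma\big(d_\nu|f|^2+\operatorname{Re}f\big)\,|dz|:\ f\in\mathcal R,\ \ell(f)=\nu\Big\}. \tag{9}
$$

The margin is invariant under translations, rotations and dilations of $\mathbb A$. The quantity minimized in (9) is $Q_\nu(f)$, and $Q_\nu(f)\geq0$ whenever $\ell(f)=0$. For finite $\delta_\nu$, homogeneity therefore gives
$$
Q_\nu(f)\ge\delta_\nu|\ell(f)|^2\qquad\text{for all }f\in\mathcal R. \tag{10}
$$

**Theorem 3.** *The following are equivalent:*

1. *`conformalBT` preserves stability on $\mathbb A$.*
2. *The reduced poles of all SISO systems with simple poles in $\mathbb A$ lie in $\bar{\mathbb A}$.*
3. *$\mathbb A$ is convex and $\delta\ge0$.*

*Proof.* Clearly 1 implies 2.

Assume 2, and take distinct $\lambda_1,\lambda_2\in\mathbb A$ with $K_{12}\ne0$. The $2\times2$ matrix $A_0$ from the proof of Theorem 2 is not normal. Its numerical range is therefore bounded by a nondegenerate ellipse with foci $\lambda_1,\lambda_2$ [9, §1.3]. By Lemma 2, this ellipse lies in $\bar{\mathbb A}$. The exterior of $\Gamma$ is connected, unbounded and disjoint from the ellipse, so it misses the segment $[\lambda_1,\lambda_2]$. Such pairs are dense. Hence $\bar{\mathbb A}$ is convex, and so is its interior $\mathbb A$. Theorem 2 now gives $\mathcal W(S)\subseteq\bar{\mathbb A}$. Thus $Q_\nu\ge0$ for all $\nu$, which proves 3.

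Assume 3. Fix $\nu$ and put $F=\bar\nu A-h_\nu I$, whose spectrum lies in $\mathbb C_-$. Apply (10) and (4) to the components of $C(zI-A)^{-1}x$, and then to those of $B^{\mathsf T}(zI-A^{\mathsf T})^{-1}x$. This yields
$$
F^*X_o+X_oF\preceq-\delta_\nu C^*C,\qquad FX_c+X_cF^*\preceq-\delta_\nu BB^* .
$$
As is usual for Lyapunov inequalities (cf. [3]), we turn them into equations by adding inputs and outputs:
$$
\tilde B=\begin{bmatrix}\sqrt{\delta_\nu}\,B&B'\end{bmatrix},\qquad
\tilde C=\begin{bmatrix}\sqrt{\delta_\nu}\,C\\ C'\end{bmatrix}. \tag{11}
$$
The classical Gramians of $(F,\tilde B,\tilde C)$ are then $X_c$ and $X_o$, so its projection matrices are those of `conformalBT`. By Theorem 1, $\bar\nu A_r-h_\nu I$ has its spectrum in $\mathbb C_-$. Every reduced pole $\lambda$ thus satisfies $d_\nu(\lambda)>0$ for all $\nu$. By convexity, $\lambda\in\mathbb A$. ∎

The margin also governs the approximation error.

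**Theorem 4.** *Let $\mathbb A$ be convex. If $\delta>0$, every reduced model computed by `conformalBT` satisfies*
$$
\sup_{z\notin\mathbb A}\|G(z)-G_r(z)\|_2\le\frac2\delta\operatorname{trace}\Sigma_2 . \tag{12}
$$
*If $\delta<0$, the left-hand side is infinite for some SISO system and some $r$.*

*Proof.* Let $\delta>0$ and $z\notin\mathbb A$. Choose $\nu$ with $d_\nu(z)\le0$, so that $\bar\nu z-h_\nu$ lies in the closed right half plane. At this point, the leading block of the truncation error of the augmented system (11) is $\nu\delta_\nu(G(z)-G_r(z))$. Theorem 1 gives (12).

Now let $\delta_\nu<0$ for some $\nu$. Then $\mathcal W(S)$ meets the half plane $\{d_\nu<0\}$. By Theorem 2, some SISO system has a reduced pole $\lambda$ there. For a corresponding eigenvector $y$ of $A_r$, let $f=C(zI-A)^{-1}V_ry$. By (5),
$$
Q_\nu(f)=2d_\nu(\lambda)\|f\|^2<0,
$$
and (8) forces $C_ry=\ell(f)\ne0$. The same argument for the transposed system shows that no left eigenvector for $\lambda$ annihilates $B_r$. By the Hautus test, $\lambda$ is a pole of $G_r$. It is not a pole of $G$. ∎

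**Remark 1.** For a disk $\delta=1$ (see Theorem 5), and (12) is the classical bound. We do not claim that $2/\delta$ is optimal on other domains. For convex domains with $\delta=0$, we prove stability but no error bound.

## 5 Examples

### 5.1 Corners and flat sides

For convex $\mathbb A$, let $\mathbf n(z)\in\mathbb C$ be the outer unit normal, which exists almost everywhere on $\Gamma$. A *corner* is a boundary point with more than one supporting line.

**Proposition 1.** *Let $\mathbb A$ be convex.*

*(a) If $\Gamma$ has a corner, then $\delta<0$.*

*(b) For every $\nu$,*
$$
\delta_\nu\ge2-\frac1{4\pi}\int_{\Gamma\cap\{d_\nu>0\}}\frac{|\mathbf n-\nu|^2}{d_\nu}\,|dz| .
$$
*Equality holds if $\Gamma$ contains a line segment with outer normal $\nu$.*

*Proof.* (a) We may assume that the corner is $0$ and that $\operatorname{Re}z\ge c|z|$ on $\bar{\mathbb A}$ for some $c>0$. Take $\nu=-1$, so that $d_\nu(z)=\operatorname{Re}z$. Suppose $\delta_\nu\ge0$. Then $Q_\nu^{1/2}$ is a seminorm.

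The part of a convex curve inside a disk of radius $t$ has length at most $2\pi t$. Integrating over $t$ gives $\|k_\lambda\|^2\le2/\operatorname{dist}(\lambda,\Gamma)$. Fix $\mu\in\mathbb A$. By convexity, $\operatorname{dist}(\varepsilon\mu,\Gamma)\ge\varepsilon\operatorname{dist}(\mu,\Gamma)$ for $0<\varepsilon\le1$. Hence
$$
Q_\nu(k_{\varepsilon\mu})=2\varepsilon\operatorname{Re}\mu\,\|k_{\varepsilon\mu}\|^2
$$
stays bounded as $\varepsilon\to0$, and so does $Q_\nu(k_{\varepsilon\mu}-k_\mu)$. But $\ell(k_{\varepsilon\mu}-k_\mu)=0$, so (8) and Fatou's lemma give
$$
\liminf_{\varepsilon\to0}Q_\nu(k_{\varepsilon\mu}-k_\mu)\ge\frac c\pi\int_\Gamma|z|\,\Big|\frac1z-\frac1{z-\mu}\Big|^2|dz|=\infty .
$$
This is a contradiction.

(b) Since $dz=\mathrm i\mathbf n|dz|$, we have $\ell(f)=\frac1{2\pi}\int_\Gamma f\mathbf n\,|dz|$. For $\ell(f)=\nu$ it follows that
$$
Q_\nu(f)=2+\frac1\pi\int_\Gamma\Big(d_\nu|f|^2+\operatorname{Re}\big((1-\bar\nu\mathbf n)f\big)\Big)|dz| .
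$$
The integrand vanishes almost everywhere on $\{d_\nu=0\}$. Minimizing it pointwise on the rest of $\Gamma$ gives the inequality.

If $\Gamma\cap\{d_\nu=0\}$ is a nondegenerate segment, the closure of the rest is a Jordan arc $\Gamma'$. Fix $\mu\in\mathbb A$. By Mergelyan's theorem on the arc $k_\mu(\Gamma')$, the admissible functions $\nu k_\mu+k_\mu^2P(k_\mu)$, with $P$ a polynomial, are dense in $C(\Gamma')$ and hence in $L^2(\Gamma')$. They therefore approximate the pointwise minimizer cut off to $\{d_\nu>\varepsilon\}$. Letting $\varepsilon\to0$ gives equality. ∎

By part (a) and Theorem 3, `conformalBT` fails to preserve stability on every polygon, convex or not.

Part (b) gives positive results. Suppose $\mathbb A$ is convex and every point of $\Gamma$ is touched by a disk of radius $\varrho$ contained in $\bar{\mathbb A}$. Then $d_\nu\ge\varrho|\mathbf n-\nu|^2/2$, and so
$$
\delta\ge2-\frac{|\Gamma|}{2\pi\varrho},
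$$
where $|\Gamma|$ is the length of $\Gamma$. Stability and (12) thus hold whenever $|\Gamma|<4\pi\varrho$.

### 5.2 Ellipses

Up to similarity, every ellipse has the form
$$
z(\xi)=\xi^{-1}-\rho\xi,\qquad|\xi|=1,\qquad0\le\rho<1. \tag{13}
$$
Its vertical and horizontal semi-axes are $a=1+\rho$ and $b=1-\rho$. The Bernstein parameter of [5] is $R=\rho^{-1/2}$. With $c_k=\binom{1/2}{k}$, define for $|x|<1$
$$
e_j(x)=\sum_{k>j}c_kx^k,\qquad D(x)=\sum_{j\ge0}|e_j(x)|^2 .
$$
The $e_j$ are the Taylor remainders of $\sqrt{1+x}$.

**Theorem 5.** *The margin of the ellipse (13) is*
$$
\delta=\frac{(\sqrt{1+\rho}-\rho)^2-2D(\rho)}{1-\rho}. \tag{14}
$$
*The numerator is strictly decreasing on $[0,1)$ and has a zero $\rho_*\in(0.842,0.843)$. Consequently, `conformalBT` preserves stability on an ellipse if and only if*
$$
\frac ab\le\chi_*:=\frac{1+\rho_*}{1-\rho_*},\qquad\text{where }\ 11.65<\chi_*<11.74 .
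$$
*The bound (12) holds whenever $a/b<\chi_*$.*

*Proof. Step 1: a fixed direction.* Let $s(\xi)=\sqrt{1+\rho\xi^2}$, so that $|dz|=|s|^2|d\xi|$. Fix $\xi_0$ with $|\xi_0|=1$, and put
$$
x=\rho\xi_0^2,\qquad s_0=s(\xi_0),\qquad q=|s_0|^2=|1+x|\in[b,a].
$$
The outer normal at $z(\xi_0)$ is $\nu=\bar\xi_0s_0/\bar s_0$, and $h:=h_\nu=ab/q$. On the unit circle, $d_\nu(z(\xi))$ is a nonnegative trigonometric polynomial of degree one, with mean $h$ and a zero at $\xi_0$. Hence it equals $\frac h2|\xi-\xi_0|^2$.

Let $H^2$ be the Hardy space of the unit disk. For $f\in\mathcal R$, define
$$
\hat f(\xi)=\bar\nu\,(1-\bar\xi_0\xi)\,s(\xi)\,\frac{f(z(\xi))}{\xi},\qquad
\tau(\xi)=\overline{\xi_0\nu}\;\frac{s_0-s(\xi)}{1-\bar\xi_0\xi}.
$$
Then $\hat f(0)=\bar\nu\ell(f)$ and $2\langle d_\nu f,f\rangle=h\|\hat f\|_{H^2}^2$. The function $g=s\cdot(f\circ z)$ vanishes at $0$, so
$$
\langle f,1\rangle=\langle g,s-s_0\rangle_{H^2}=\langle\hat f,\tau\rangle_{H^2}.
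$$

By Runge's theorem, the functions $f\circ z$ approximate each $\xi^j$, $j\ge1$, uniformly on the closed disk. Since $(1-\bar\xi_0\xi)s$ is outer, the functions $\hat f$ are dense in $H^2$. Thus $\delta_\nu$ is the minimum of $h\|\varphi\|^2_{H^2}+2\operatorname{Re}\langle\varphi,\tau\rangle_{H^2}$ over $\varphi\in H^2$ with $\varphi(0)=1$. Completing the square gives
$$
h\delta_\nu=|h+\tau(0)|^2-\|\tau\|_{H^2}^2 . \tag{15}
$$

The $j$th Taylor coefficient of $\tau$ has modulus $|e_{\lfloor j/2\rfloor}(x)|$, so $\|\tau\|^2_{H^2}=2D(x)$. From $2\operatorname{Re}(s_0^2)=q^2+ab$ we obtain
$$
y:=|\tau(0)|^2=|s_0-1|^2=q+1-\sqrt{(q+a)(q+b)},\qquad h+2\operatorname{Re}\tau(0)=1-y .
$$
Therefore
$$
ab\,\delta_\nu=\Phi(q)-2qD(x),\qquad\Phi(q):=ab(1-y)+qy. \tag{16}
$$
For $\rho=0$ this gives $\delta_\nu=1$. For $\rho>0$, we show that (16) decreases in $q$ by writing both terms as Poisson integrals.

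*Step 2: an integral for $D$.* Write $x=\rho e^{\mathrm i\phi}$, and let $\beta_j$ be the Fourier coefficients of $\phi\mapsto|1+\rho e^{\mathrm i\phi}|$. We have $D(x)=\sum_{k,l}\min(k,l)c_kc_lx^k\bar x^l$. Using $2\min(k,l)=k+l-|k-l|$, we find
$$
D(x)=\frac{q^2-ab}{4q}-\sum_{j\ge1}j\beta_j\cos j\phi . \tag{17}
$$
For $j\ge1$, shrinking the unit circle onto the cut $[-\rho,0]$ gives
$$
\beta_j=\frac1{2\pi\mathrm i}\oint\sqrt{1+\rho\eta}\,\sqrt{1+\rho/\eta}\;\eta^{j-1}d\eta
=\frac{(-1)^{j-1}}\pi\int_0^\rho u^{j-1}\omega(u)\,du,
$$
where $\omega(u)=\sqrt{(1-\rho u)(\rho/u-1)}$ decreases from $\infty$ to $0$. Integration by parts yields $j\beta_j=-\frac1\pi\int_0^\infty(-u)^j\,d\omega$, with $u=u(\omega)$ the inverse function.

Set $N(\omega)=\sqrt{(\omega^2+a^2)(\omega^2+b^2)}$. Since $\rho(u+1/u)=\omega^2+1+\rho^2$,
$$
1+2\sum_{j\ge1}(-u)^j\cos j\phi=\frac{1-u^2}{1+2u\cos\phi+u^2}=\frac{N(\omega)}{\omega^2+q^2}.
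$$
The first term in (17) equals $\frac1{2\pi}\int_0^\infty\frac{q^2-ab}{\omega^2+q^2}\,d\omega$. Adding the two contributions, we arrive at
$$
D(x)=\frac1{2\pi}\int_0^\infty\frac{N(\omega)-\omega^2-ab}{\omega^2+q^2}\,d\omega . \tag{18}
$$

*Step 3: the worst direction.* The number $y=y(q)$ is the root of modulus less than $\rho$ of
$$
y+\rho^2/y=2(q+1). \tag{19}
$$
It extends to a bounded analytic function of $q\in\mathbb C\setminus[-a,-b]$. So does $\Phi$, because (19) gives
$$
\Phi=1-\tfrac12\rho^2-(2-\rho^2)y+\tfrac12y^2 .
$$

Let $q=\mathrm i\omega$ with $\omega\ge0$, and put $\kappa=|y|^2/\rho^2\in(0,1)$. Taking real parts in (19), we obtain
$$
\operatorname{Re}y=\frac{2\kappa}{1+\kappa},\qquad\operatorname{Re}(y^2)=\frac{8\kappa^2}{(1+\kappa)^2}-\rho^2\kappa .
$$
Moreover, $4N=|\rho^2/y-y|^2$ and $4(1+\omega^2)=|\rho^2/y+y|^2$. Adding and subtracting these identities gives
$$
N+1+\omega^2=\frac{\rho^2}2\Big(\kappa+\frac1\kappa\Big),\qquad
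N-\omega^2-ab=2\rho^2-\frac{8\kappa}{(1+\kappa)^2}.
$$
The first relation shows that $\kappa$ decreases with $\omega$. The second gives
$$
\Psi(\omega):=\operatorname{Re}\Phi(\mathrm i\omega)-\tfrac12\big(N-\omega^2-ab\big)
=1-\frac32\rho^2+\rho^2\Big(\frac{2\kappa}{1+\kappa}-\frac\kappa2\Big).
$$
The right-hand side increases with $\kappa\in(0,1)$, so $\Psi$ is decreasing.

The Poisson formula for $\Phi$ in the right half plane, together with (16) and (18), now gives
$$
ab\,\delta_\nu=\frac2\pi\int_0^\infty\frac{q\,\Psi(\omega)}{\omega^2+q^2}\,d\omega=\frac2\pi\int_0^\infty\frac{\Psi(qv)}{1+v^2}\,dv .
$$
Hence $\delta_\nu$ is smallest at $q=a$, that is, at the ends $\xi_0=\pm1$ of the minor axis. There $h=1-\rho$ and $\tau(0)=\sqrt{1+\rho}-1$, and (15) becomes (14).

*Step 4: the threshold.* The beta integral for $c_k$ gives
$$
|e_j(\rho)|=\frac1\pi\int_0^1\frac{\rho^{j+1}u^j}{1+\rho u}\sqrt{\frac{1-u}u}\,du .
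$$
Thus $D(\rho)$ is increasing, and $|e_{j+1}(\rho)|\le\rho|e_j(\rho)|$. Since $\sqrt{1+\rho}-\rho$ is positive and strictly decreasing, the numerator of (14) is strictly decreasing.

At $\rho=0.842$, the values $|e_0|,\dots,|e_4|$ are less than $0.357204$, $0.0638$, $0.02483$, $0.0125$ and $0.00715$. Using $\sum_{j\ge4}|e_j|^2\le|e_4|^2/(1-\rho^2)$, we get
$$
2D<0.2653<0.2654<(\sqrt{1+\rho}-\rho)^2 .
$$
At $\rho=0.843$, the values $|e_0|,|e_1|,|e_2|$ exceed $0.3575$, $0.0639$ and $0.0249$, so
$$
2D>0.2650>0.2648>(\sqrt{1+\rho}-\rho)^2 .
$$
The remaining assertions follow from Theorems 3 and 4. ∎

The threshold corresponds to the Bernstein parameter $R\approx1.09$. Rounded values of the constant in (12) are:

| $a/b$ | 1 | 3 | 5 | 9 | 11 |
|---|---|---|---|---|---|
| $2/\delta$ | 2 | 2.4 | 3.1 | 7.7 | 30 |

On thin ellipses, the reduced poles can escape by a fixed fraction of the *major* semi-axis.

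**Corollary 1.** *For the ellipse (13) and any $\mathbb E$ as in Theorem 2,*
$$
\Big|\sup_{\lambda\in\mathbb P_1(\mathbb E)}\operatorname{Re}\lambda-\frac12\sqrt{\frac{|\Gamma|}{2\pi}-1}\,\Big|\le b .
$$
*As $\rho\to1$, the supremum divided by $a$ tends to $\frac14\sqrt{4/\pi-1}=0.1306\ldots$*

*Proof.* The functions $g=s\cdot(f\circ z)$ are dense in $\xi H^2$, with $\|g\|_{H^2}=\|f\|$, and
$$
\operatorname{Re}\langle Sf,f\rangle=\langle(\operatorname{Re}z)f,f\rangle-\operatorname{Re}\big(\langle g,\xi\rangle_{H^2}\langle s-1,g\rangle_{H^2}\big).
$$
For $\|f\|=1$, the first term has modulus at most $b$. Since $s$ is even, $\xi\perp s-1$, so the supremum of the second term is $\frac12\|s-1\|_{H^2}$. Finally, $\|s-1\|^2_{H^2}=|\Gamma|/(2\pi)-1$. Apply Theorem 2, and note that $|\Gamma|\to8$ and $a\to2$. ∎

The wave equation experiment in [5] uses $R=1+10^{-5}$, with semi-axes of about $10^4$ and $0.1$, around a segment of the imaginary axis. Take $\mathbb E=\mathbb A\cap\mathrm i\mathbb R$. By Corollary 1, there is a SISO system with simple, purely imaginary poles in that ellipse for which `conformalBT` returns a pole with real part above $1300$.

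### 5.3 Frequency weights on the circle

The proofs of Theorems 2–4 are unchanged if $|dz|$ is multiplied by a positive continuous weight in (2), in the inner product, and in (9). On the unit circle with weight $|w|^2$, the algorithm becomes Enns' frequency-weighted BT in discrete time, with the scalar weight $w$ on both sides.

**Corollary 2.** *Let $w$ be a scalar rational function without zeros or poles in $\{|z|\ge1\}\cup\{\infty\}$. Enns' method with input and output weight $wI$ preserves stability for all complex stable minimal systems if and only if*
$$
\delta=\min_{|\nu|=1}\Big(|w(\nu)|^2-\frac1{2\pi}\int_{|z|=1}\Big|\frac{w(z)-w(\nu)}{z-\nu}\Big|^2|dz|\Big)\ge0 .
$$
*If $\delta>0$, then (12) holds.*

*Proof.* By homogeneity we may assume $w(\infty)=1$. Repeat the derivation of (15) with $z(\xi)=1/\xi$ and $s(\xi)=w(1/\xi)$. Now $\nu=\bar\xi_0$, $h=1$ and $h+\tau(0)=w(\nu)$, so $\delta_\nu$ is the expression in parentheses. Theorems 3 and 4 give the result. ∎

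The integral is the local Dirichlet integral of [15]. For $w(z)=1+\alpha/z$, the condition reads $|\alpha|\le\frac12$.

## 6 Conclusions

On a rectifiable Jordan domain, the poles attainable by `conformalBT` form a dense subset of the numerical range of the backward shift. Stability for all complex minimal systems is therefore equivalent to convexity together with a nonnegative margin, and a positive margin then gives an a priori $\mathcal H_\infty$ bound. Both classical guarantees of BT extend, with no change to the algorithm, to ellipses of axis ratio below $\chi_*\approx11.7$. Both fail on ellipses beyond that ratio and on convex polygons. The optimal constant in (12) and the case of general unbounded domains remain open.
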